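# Interferences in a Neural Field with Delays: Cutoff Frequency, Maximal Contrast, Bound States

Claude

*Autonomous unpublished manuscript*

## Abstract

In the field theory of Gosselin and Lotz, groups of cells bind at the interference maxima of oscillating signals. We ask how far such a maximum can rise above a surface that separates it from the sources. We work in linear response, at one frequency $\varpi$, around a homogeneous background in $\mathbb R^3$. The connectivity is fixed, radial, nonnegative, mildly regular and of gain $g<1$, and signals travel at speed $c$. The number and the amplitudes of the point sources are unrestricted.

We prove that the contrast is bounded if and only if the connectivity is proportional to $e^{-\mu r}/r$. In that case, maxima away from the sources can exist exactly when $\varpi>\mu c\sqrt{1-g}$, and at high frequency the supremum of their contrast is asymptotic to $(27\pi)^{-1/2}(\varpi/\mu c)^{5/2}$. This gives the asymptotically sharp maximum modulus inequality for the weakly damped Helmholtz equation on arbitrary bounded open sets of $\mathbb R^3$.

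## 1 Introduction

Gosselin and Lotz describe a large set of neurons by two fields, one for activity and one for connectivity [1, 2, 3]. In [2] they compute the kernel that carries an external signal through the network, in most detail for the connectivity $e^{-\mu r}/r$, which they call exponential. Signals from several oscillating sources interfere. Their sum is treated as negligible outside its maxima, so that the cells at these maxima bind together and become relatively disconnected from the others.

This mechanism requires a maximum to stand well above its surroundings. The medium is damped, however, and damping limits cancellation. The object of the present work is to find how well a maximum can be isolated. We define the *contrast* as the supremum, over all arrangements of sources, of the ratio between the amplitude inside a source-free region and the largest amplitude on its boundary.

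In the linear, homogeneous setting of Section 2, the exponential connectivity turns out to be the only one with finite contrast. For this connectivity the contrast equals one up to a cutoff frequency, and we determine its excess over one, up to absolute constants, at all higher frequencies. Our main result is its exact high-frequency asymptotics. Focusing at the centre of a sphere gives at most linear growth in the frequency. The optimal growth has exponent $5/2$, and it is reached by a resonant cavity fed through a fine system of channels.

Several lines of earlier work are related. The reduction of delayed neural fields to damped wave equations is classical [4], and interferences of static responses in excitatory-inhibitory chains are studied in [5]. Optimal focusing has been studied for a sphere of lossy tissue [6], and for lossless waves under a power constraint [7, 8]. Kresin and Maz'ya give general criteria for the maximum modulus principle, together with sharp constants in special domains [9]. Our cutoff is an elementary criterion of this type. An upper bound on the contrast with any exponent larger than $5/2$ can be deduced from the complex-time heat semigroup estimates of [10]. We know of no earlier matching lower bound, or determination of the constant. The closest result in spirit is the sharp hot spots ratio of de Dios Pont, Hsu and Taylor [11]. It concerns Neumann eigenfunctions and is also approached by perforated domains.

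The paper has three parts. Part I defines the signals and their contrast. In Part II, Section 3 identifies the connectivities with finite contrast, Section 4 gives the cutoff, and Section 5 gives the maximal contrast. Part III draws the consequences for bound states, and Section 7 concludes. The longer proofs are in four appendices, each with its own auxiliary notation.

# I. Model, signals and contrast

## 2 Propagation of oscillating signals

### 2.1 Linearized activities

For a uniform density of cells and a fixed radial connectivity $T\ge0$, the activity equation of [2] reads:

$$\omega(\theta,Z)=F\left(J(\theta,Z)+\int_{\mathbb R^3}T(|Z-Z'|)\,\frac{\omega(\theta-|Z-Z'|/c,\,Z')}{\omega(\theta,Z)}\,dZ'\right).$$

Here $\theta$ is time, $J$ is the external current, $F'>0$, and constant factors are absorbed in $T$. Linearizing around a constant solution $\omega_0>0$ gives:

$$\delta\omega(\theta,Z)=a(\theta,Z)+\int\check T(|Z-Z'|)\,\delta\omega(\theta-|Z-Z'|/c,\,Z')\,dZ',\qquad \check T=\frac{F'T}{\omega_0+F'\int T},\tag{1}$$

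where $a$ is proportional to $\delta J$. We take (1) as our model, with the following standing assumption:

$$\check T\ge0,\qquad r\check T(r)\text{ is bounded and continuous on }(0,\infty),\qquad 0<g:=\int_{\mathbb R^3}\check T<1.\tag{2}$$

The bound $g<1$ is automatic in (1). The kernel of [2, Section 6.7] has an additional factor $1+1/\Lambda$. It can be absorbed in $\check T$ and in the sources, provided the gain stays below one.

### 2.2 Signals and their contrast

Let the sources oscillate as $e^{i\varpi\theta}$, with $\varpi\ge0$. Set $\nu=\varpi/c$ and $\check T_\nu(Z)=e^{-i\nu|Z|}\check T(|Z|)$. The transmitted part of the response has kernel:

$$K=\sum_{n\ge1}\check T_\nu^{*n},\qquad K=\check T_\nu+\check T_\nu*K.\tag{3}$$

The series converges in $L^1$. By (2), $\check T\in L^2$, so the terms with $n\ge2$ are continuous and bounded by $g^{n-2}\|\check T\|_2^2$. Hence $K$ is radial and continuous away from the origin.

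A *signal* is a finite sum:

$$u(Z)=\sum_j a_jK(Z-Z_j),\qquad a_j\in\mathbb C\setminus\{0\},$$

with distinct *sources* $Z_j$. The *contrast* $\mathcal C=\mathcal C(\varpi)$ is the least constant such that:

$$\sup_U|u|\le\mathcal C\,\max_{\partial U}|u|\tag{4}$$

for every signal $u$ and every bounded open set $U$ whose closure contains no source. We set $\mathcal C=\infty$ if there is no such constant.

### 2.3 Exponential connectivity function

Following [2, Appendix 1.2.1], we call the connectivity *exponential* if:

$$\check T(r)=g\mu^2\,\frac{e^{-\mu r}}{4\pi r},\qquad\mu>0.$$

The Fourier transform of $\check T_\nu$ is then $g\mu^2/(|\xi|^2+(\mu+i\nu)^2)$. Formula (3) yields:

$$K=g\mu^2Y,\qquad Y(Z)=\frac{e^{-k|Z|}}{4\pi|Z|},\qquad k^2=(\mu+i\nu)^2-g\mu^2,\quad\operatorname{Re}k>0.$$

Away from its sources, a signal therefore satisfies:

$$\Delta u=k^2u.\tag{5}$$

Appendix 1.1 shows that (4) extends, with the same constant, to every solution of (5) in $U$ that is continuous on $\overline U$.

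We define the cutoff frequency and, for $\varpi>0$, the quality factor:

$$\varpi_*=\mu c\sqrt{1-g},\qquad q=-\frac{\operatorname{Re}k^2}{\operatorname{Im}k^2}=\frac{\varpi^2-\varpi_*^2}{2\mu c\,\varpi}.$$

For $\varpi>\varpi_*$, a change of the unit of length gives $k^2=-1+i/q$. Thus $\mathcal C$ depends only on $q$.

We will use the radial solution $\phi_k(r)=\sinh(kr)/(kr)$. If $u$ solves (5) in a ball centred at $0$, its mean over a concentric sphere of radius $r$ in that ball is $u(0)\phi_k(r)$.

# II. Existence and contrast of the interference maxima

## 3 Connectivities with finite contrast

**Theorem 1.** *Assume (2) and fix $\varpi\ge0$. Then $\mathcal C(\varpi)<\infty$ if and only if the connectivity is exponential.*

Sufficiency follows from Theorems 2 and 3 below. Necessity is proved in Appendix 2. The proof shows that, for any other connectivity, sources spread over two concentric spheres can cancel on a smaller sphere without cancelling at its centre.

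From now on the connectivity is exponential, except in Appendix 2.

## 4 Cutoff frequency

**Theorem 2.** *Let the connectivity be exponential.*

*(i) If $\varpi\le\varpi_*$, then $\mathcal C=1$, and the modulus of a nonzero signal has no local maximum away from its sources.*

*(ii) Let $\varpi>\varpi_*$. Prescribe $n$ distinct points, $n$ positive heights, and an open ball $B$ containing none of the points. There is a signal with at most $9n$ sources, all in $B$, whose modulus has a nondegenerate local maximum of the prescribed height at each point. It may also have other maxima.*

*Proof.* The condition $\varpi\le\varpi_*$ means $\operatorname{Re}k^2\ge0$. By (5):

$$\Delta|u|^2=2|\nabla u|^2+2\operatorname{Re}(k^2)\,|u|^2\ge0,$$

so $\mathcal C=1$. Near a local maximum, the subharmonic function $|u|^2$ is constant. Then $\nabla u=0$, and $u=0$ because $k\ne0$. By analyticity the signal vanishes identically. This proves (i).

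If $\operatorname{Re}k^2<0$, then $|\phi_k|^2=1+\operatorname{Re}(k^2)r^2/3+O(r^4)$ has a nondegenerate maximum at the origin. It suffices to reproduce, at each prescribed point, the 2-jet of the appropriate multiple of $\phi_k$.

The 2-jets at $n$ points of local solutions of (5) form a complex vector space of dimension at most $9n$. By Appendix 1.2, the jets of the functions $Y(\cdot-Z')$, $Z'\in B$, span a dense subspace, hence the whole space. A basis can be extracted from them. ∎

## 5 Maximal contrast

### 5.1 Statement

**Theorem 3.** *Let the connectivity be exponential. There are absolute constants $c_1,c_2>0$ such that, for all $\varpi>\varpi_*$:*

$$c_1\,(q^2+q^{5/2})\le\mathcal C-1\le c_2\,(q^2+q^{5/2}).\tag{6}$$

*Moreover, as $q\to\infty$:*

$$\mathcal C\sim\sqrt{\frac{32}{27\pi}}\;q^{5/2}\sim\frac1{\sqrt{27\pi}}\left(\frac{\varpi}{\mu c}\right)^{5/2}.\tag{7}$$

*The value of $\mathcal C$ is unchanged if all sources are required to lie in one given open ball, the set $U$ remaining arbitrary.*

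In particular, the best constant in (4) for the equation $\Delta u+(1-i\varepsilon)u=0$, over all bounded open subsets of $\mathbb R^3$, is asymptotic to $\sqrt{32/(27\pi)}\,\varepsilon^{-5/2}$ as $\varepsilon\downarrow0$.

### 5.2 Focusing in a sphere

Since $|\sinh z|\ge\operatorname{Re}z$, the mean value formula gives, for a source-free closed ball of radius $r$ centred at $0$:

$$|u(0)|\le\frac{|k|}{\operatorname{Re}k}\max_{|Z|=r}|u|.$$

The factor is asymptotic to $\varpi/(\mu c)$, far below (7).

Near the cutoff, the sphere does give the right order. Take $k^2=-1+i\varepsilon$ with $\varepsilon=1/q$. Euler's product yields:

$$|\phi_k(r)|^2=\prod_{n\ge1}\left(1-\frac{2r^2}{n^2\pi^2}+\frac{(1+\varepsilon^2)r^4}{n^4\pi^4}\right)\le\exp\left(-\frac{r^2}3+\frac{(1+\varepsilon^2)r^4}{90}\right).$$

Choosing $r^2=15/(1+\varepsilon^2)$, we obtain:

$$\mathcal C\ge\exp\left(\frac54\,\frac{q^2}{1+q^2}\right).\tag{8}$$

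### 5.3 Upper bounds for arbitrary regions

Appendix 3 proves the following estimates by balancing the current of the wave against its absorption.

**Proposition 4.** *Let $\operatorname{Im}k^2=\varepsilon>0$ and $\operatorname{Re}k^2\ge-1$. Let $u$ solve (5) near the closure of a bounded open set $U\subset\mathbb R^3$, with $|u|<1$ on $\partial U$. Then:*

$$\min\left(1,\ \sup_U|u|-1\right)\le C\varepsilon^{-2},\tag{9}$$

$$\sup_U|u|\le\left(\sqrt{\frac{32}{27\pi}}+o(1)\right)\varepsilon^{-5/2}\qquad(\varepsilon\to0).\tag{10}$$

*The constant $C$ is absolute, and the term $o(1)$ depends on $\varepsilon$ only.*

### 5.4 An asymptotically optimal arrangement of sources

**Proposition 5.** *For the exponential connectivity, $\liminf_{q\to\infty}q^{-5/2}\,\mathcal C\ge\sqrt{32/(27\pi)}$.*

The proof is in Appendix 4. The arrangement can be described as follows. A weak source, suitably phased against the ambient wave, is surrounded by a tiny sphere on which the amplitude is small. A cloud of such sources both feeds the wave and slows it down. We use a dense shell of them as the wall of a resonant cavity, of radius about half a wavelength. Outside, over a distance of order $q$ wavelengths, the cloud is divided into thin radial channels. Each channel is narrow and fast near the cavity. Farther out it is wide, and the wave in it has one third of its free speed.

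### 5.5 Proof of Theorem 3

Formula (7) follows from (10), Proposition 5 and $q\sim\varpi/(2\mu c)$. This also gives (6) for $q\ge q_2$, where $q_2$ is a large absolute constant.

For $q\le q_2$, the lower bound in (6) follows from (8). The upper bound for small $q$ follows from (9). For the remaining $q\le q_2$, rescale lengths so that $\operatorname{Im}k^2=1/q_2$. Then $\operatorname{Re}k^2=-q/q_2\ge-1$, and (10) bounds $\mathcal C$ uniformly.

The last assertion of the theorem is proved in Appendix 1.3. ∎

# III. Bound states

## 6 Implication of finite contrast for the isolation of cells

**Corollary 6.** *Let the connectivity be exponential and let $\kappa>\mathcal C$. For any signal $u$ and any non-source point $Z_0$ with $u(Z_0)\ne0$, there is a path from $Z_0$ to a source along which $|u|>|u(Z_0)|/\kappa$. This statement fails for $0<\kappa<\mathcal C$.*

*Proof.* Set $|u|=\infty$ at the sources, and let $U$ be the component of the open set $\{|u|>|u(Z_0)|/\kappa\}$ that contains $Z_0$. It is bounded, and $|u|=|u(Z_0)|/\kappa$ on its boundary. By (4), it contains a source.

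If $\kappa<\mathcal C$, there are $u$, a source-free $\overline U$ and $Z_0\in U$ with $|u|<|u(Z_0)|/\kappa$ on $\partial U$. Every path from $Z_0$ to a source crosses $\partial U$. ∎

To translate this into connectivities, we adopt two formulas of [2] as modelling assumptions. First, a long stimulation shifts the activity to $\omega=\omega_0+b|u|^2$ with $b>0$ [2, Sections 6.8 and 6.9]. Second, for uniform density, equal synaptic traces and $h_C(\omega)=h_D(\omega)=\omega$, the equilibrium connectivity of [2, Section 7] is:

$$\langle T(Z,Z_0)\rangle=T_{\max}(Z,Z_0)\,\frac{\omega(Z)}{\omega(Z)+\omega(Z_0)},$$

where $T_{\max}$ is the factor written $\lambda\tau h$ there.

Along the path of Corollary 6 we have $\omega(Z)\ge\omega(Z_0)/\kappa^2$. Under these assumptions it follows that:

$$\langle T(Z,Z_0)\rangle\ge\frac{T_{\max}(Z,Z_0)}{1+\kappa^2}.$$

Every maximum thus keeps a connection with each cell of a chain that leads to a source. At or below the cutoff, the fraction $1/(1+\kappa^2)$ can be taken arbitrarily close to $1/2$, its value without stimulation. At high frequency, $1/(1+\mathcal C^2)$ is asymptotic to $27\pi(\mu c/\varpi)^5$.

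## 7 Conclusion

For the linearized model with exponential connectivity, interference cannot create a maximum away from the sources below $\varpi_*$. Above $\varpi_*$, maxima can be placed at any finite set of points, but they can be strongly isolated only when $q$ is large. The limit is given by (6) and (7). Among the connectivities satisfying (2), such a limit exists only for the exponential one.

The contrast compares a maximum with a surface around it, and the signal may be large beyond that surface. We have also placed no cost on the sources. The corresponding problem at fixed total power, and the feedback of the modified connectivity on propagation, are not treated here.

## Appendix 1 Approximation by point sources

### 1.1 Arbitrary solutions

Let $u\in C(\overline U)$ solve (5) in $U$, and put $U_\tau=\{Z\in U:\operatorname{dist}(Z,\partial U)>\tau\}$. Choose $\chi\in C_c^\infty(U)$ equal to $1$ near $\overline{U_\tau}$. Then $\chi u=Y*\sigma$, where $\sigma=(k^2-\Delta)(\chi u)$ vanishes near $\overline{U_\tau}$.

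The Riemann sums of this convolution are signals, and they converge to $u$ uniformly on $\overline{U_\tau}$. Hence (4) holds for $u$ on $U_\tau$. Letting $\tau\to0$ gives it on $U$.

### 1.2 Sources in a prescribed ball

We use the following form of the Runge approximation theorem of Lax and Malgrange [12, 13].

*Let $E$ be compact with connected complement, and let $B$ be an open ball disjoint from $E$. Every solution $w$ of (5) near $E$ is a limit of signals with sources in $B$, uniformly on $E$ together with its derivatives of order at most two.*

By the Hahn–Banach theorem, it suffices to show that a distribution $\sigma$ supported in $E$ annihilates $w$ if it annihilates these signals. The function $Y*\sigma$ is analytic outside $E$ and vanishes on $B$, so it is supported in $E$. Hence $\langle\sigma,w\rangle=\langle Y*\sigma,(k^2-\Delta)w\rangle=0$.

### 1.3 Confining the sources does not change the contrast

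Let $u$ solve (5) near $\overline U$, with $|u|<1$ on $\partial U$, and fix $Z_0\in U$. After shrinking $U$ slightly and translating, we may assume that $U$ is smooth and that $\overline U$ is disjoint from the given ball $B$.

Choose a finite union $L$ of straight lines that avoids $Z_0$ and meets every component of $\mathbb R^3\setminus U$. The set $V=U\setminus L$ has connected complement. Since lines have zero capacity in $\mathbb R^3$, we have $H_0^1(V)=H_0^1(U)$.

Exhaust $V$ by smooth open sets $U_j\Subset V$. The bounded components of $\mathbb R^3\setminus\overline{U_j}$ lie in $V$. Filling them in, we may assume that $\mathbb R^3\setminus\overline{U_j}$ is connected.

Take a smooth $f$ with $|f|\le1$ and $f=u$ near $\partial U$. The form associated with $k^2-\Delta$ is coercive, because:

$$\operatorname{Re}\left[\bar k\left(\|\nabla w\|_2^2+k^2\|w\|_2^2\right)\right]=\operatorname{Re}k\,\left(\|\nabla w\|_2^2+|k|^2\|w\|_2^2\right).$$

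Let $u_j\in f+H_0^1(U_j)$ solve (5) in $U_j$. By Céa's lemma, $u_j\to u$ in $H^1(U)$, and interior regularity gives $u_j(Z_0)\to u(Z_0)$.

Each $u_j$ is continuous on $\overline{U_j}$, with $|u_j|\le1$ on the boundary. Remove a thin collar from $U_j$ and apply 1.2 to the closure of what remains. We obtain signals with sources in $B$, with boundary modulus at most $1+o(1)$ and value $u(Z_0)+o(1)$ at $Z_0$. This proves the claim.

### 1.4 Clouds of sources

The next lemma is a point-source version of the fact that many tiny holes act as a potential [14, 15].

**Lemma 7.** *Let $\operatorname{Im}k^2>0$. Let $m\ge0$ be bounded, measurable and compactly supported, and let $f$ be measurable with $|f|\le1$. Then $u=(-\Delta+m+k^2)^{-1}(mf)$ satisfies $|u(0)|\le\mathcal C$.*

*Proof.* The function $u$ belongs to $H^2(\mathbb R^3)$, so it is uniformly continuous and tends to zero at infinity. Moreover $u=Y*\sigma$, where $\sigma=m(f-u)$ is bounded and compactly supported.

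Divide space into closed cubes $Q$ of side $h$ and centres $Z_Q$, with the origin as a vertex. Set:

$$m_Q=\int_Qm,\qquad\sigma_Q=\int_Q\sigma,\qquad u_h=\sum_{m_Q>0}\sigma_Q\,Y(\cdot-Z_Q).$$

As $h\to0$, uniformly in $Q$ and in $Z\in Q$:

$$\sum_{Q'\ne Q}\sigma_{Q'}Y(Z-Z_{Q'})=u(Z)+o(1).\tag{11}$$

Indeed, for $Q'\ne Q$ and $Z'\in Q'$ we have $|Z-Z'|\le3|Z-Z_{Q'}|$. The cubes within distance $\tau\ge h$ of $Z$ therefore contribute $O(\tau^2)$, both to the sum and to $Y*\sigma$. For the other cubes, use the uniform continuity of $Y$ away from $0$. Letting $h\to0$ and then $\tau\to0$ gives (11).

Suppose $m_Q>0$. The sphere $|Z-Z_Q|=m_Q/(4\pi)$ has radius $O(h^3)$, so it lies in $Q$. On this sphere:

$$\sigma_QY(Z-Z_Q)=\frac{\sigma_Q}{m_Q}+o(1)=\frac1{m_Q}\int_Qmf-u(Z)+o(1).$$

Adding (11) shows that $|u_h|\le1+o(1)$ on all these spheres.

Let $U_h$ be a fixed large ball with the small closed balls removed, the large ball being chosen so that $|u|\le1$ on its boundary. Then $|u_h|\le1+o(1)$ on $\partial U_h$. Also $0\in U_h$, and $u_h(0)\to u(0)$ by (11). Inequality (4) concludes the proof. ∎

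## Appendix 2 General connectivity functions

Assume (2) and $\mathcal C(\varpi)<\infty$. Write $p(r)=rK(r)$. By (3), $p$ is not identically zero. For $0<r<s$, set:

$$V_s(r)=\frac1{2r}\int_{s-r}^{s+r}p(t)\,dt,\qquad V_s(0)=p(s).$$

The mean of $K(Z-Z')$ over $|Z'|=s$ is $V_s(|Z|)/s$. Thus $V_s(|Z|)$ is a uniform limit, on $|Z|\le r$, of signals with sources on the sphere of radius $s$.

For $s,s_0>r$, the combination $V_{s_0}(r)V_s(|Z|)-V_s(r)V_{s_0}(|Z|)$ vanishes on $|Z|=r$. By (4) it vanishes at the origin:

$$V_{s_0}(r)\,p(s)=V_s(r)\,p(s_0).\tag{12}$$

Choose $s_0$ with $p(s_0)\ne0$. For all small $r$ we have $V_{s_0}(r)\ne0$, and (12) expresses $p$ on $(r,\infty)$ as a multiple of its moving average. By induction $p$ is smooth on $(0,\infty)$.

Inserting $V_s(r)=p(s)+r^2p''(s)/6+o(r^2)$ in (12) gives $p''=k^2p$, with $k^2=p''(s_0)/p(s_0)$. Since $K\in L^1$, it follows that:

$$K=A\,\frac{e^{-kr}}{4\pi r},\qquad A\ne0,\quad\operatorname{Re}k>0.$$

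By (3), the Fourier transform of $\check T_\nu$, multiplied by $|\xi|^2+k^2+A$, equals $A$ for all $\xi$. Hence $k^2+A\notin(-\infty,0]$, and we may write $k^2+A=m^2$ with $\operatorname{Re}m>0$. Therefore:

$$\check T(r)=A\,\frac{e^{-(m-i\nu)r}}{4\pi r}.$$

As $\check T\ge0$, both $A$ and $m-i\nu$ are real and positive. The connectivity is exponential. ∎

## Appendix 3 Proof of the upper bounds

### 3.1 Amplitude and current

Under the assumptions of Proposition 4, we may suppose that the maximum of $|u|$ on $\overline U$ exceeds $1$ and is attained at $0$. Write $r=|Z|$ and $D=\{Z\in U:|u|>1\}$, so that $\overline D\subset U$. Let $\rho=|u|$ on $D$ and $\rho=1$ elsewhere. Near $\overline D$, put $v=\operatorname{Im}(\nabla u/u)$.

The real and imaginary parts of $\Delta u/u=k^2$ give, near $\overline D$:

$$\Delta|u|\ge|u|\,(|v|^2-1),\qquad\operatorname{div}(|u|^2v)=\varepsilon|u|^2.$$

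Hence, for every Lipschitz function $\xi\ge0$ that vanishes outside $D$:

$$\int_D\left(\nabla\rho\cdot\nabla\xi+\rho(|v|^2-1)\xi\right)\le0,\tag{13}$$

$$\int_D\left(\rho^2v\cdot\nabla\xi+\varepsilon\rho^2\xi\right)=0.\tag{14}$$

Near $\overline D$, $\rho=\max(|u|,1)$ is a maximum of two subsolutions of $\Delta+1$. Thus $\Delta\rho+\rho\ge0$ on $\mathbb R^3$, in the sense of distributions. Its spherical means $\bar\rho(r)$ satisfy:

$$\bar\rho(r)\ge\rho(0)\,\frac{\sin r}r\qquad(0<r\le\pi).\tag{15}$$

To see this, mollify $\rho$. Then $z=r\bar\rho$ satisfies $z''+z\ge0$, and $z(r)=\rho(0)\sin r+\int_0^r\sin(r-s)(z''+z)(s)\,ds$.

Squaring (15) and integrating gives a local form of Chiti's inequality [16]:

$$\int_{r<\pi}\rho^2\ge2\pi^2\rho(0)^2.\tag{16}$$

### 3.2 Estimate near the cutoff

Multiplying $u$ by a constant at most $1$, and redefining $D$ and $\rho$, we may assume that $M=\rho(0)-1$ equals the left side of (9). Put $w=\rho-1$, so that $0\le w\le M\le1$, and put $\ell=\sqrt M$. Let $0\le\zeta\le1$ equal $1$ for $r\le\ell$ and $0$ for $r\ge2\ell$, with $|\nabla\zeta|\le1/\ell$.

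Taking $\xi=\zeta^2w$ in (13) and using Young's inequality gives:

$$E:=\int_D\zeta^2\left(|\nabla w|^2+w|v|^2\right)\le C\int\left(w^2|\nabla\zeta|^2+w\zeta^2\right)\le CM\ell^3.$$

Taking $\xi=\zeta^2w^2$ in (14) then gives:

$$\varepsilon\int\zeta^2w^2\le8\int_D|v|\left(\zeta^2w|\nabla w|+\zeta|\nabla\zeta|w^2\right)\le C\left(M^{1/2}E+M^{3/2}\ell^{1/2}E^{1/2}\right)\le CM^{3/2}\ell^3.$$

By (15), the mean of $w$ on each sphere of radius $r\le\ell$ is at least $(1+M)(1-M/6)-1\ge2M/3$. The left side is therefore at least a constant times $\varepsilon M^2\ell^3$. Hence $M\le C\varepsilon^{-2}$, which is (9).

### 3.3 Estimate at high frequency

#### 3.3.1 Test functions

Fix $0<\delta<1/4$, and set $\lambda=1/(1-2\delta)$, $\beta=(1-\delta)\varepsilon$ and $\rho_1=\delta^{-1/2}$. Below, $\varepsilon$ is small in terms of $\delta$, and $C_\delta$ depends only on $\delta$.

With $y=1-\rho^{-2}$, define three nondecreasing Lipschitz functions of $\rho\ge1$, all vanishing at $\rho=1$:

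$$\eta=\min\left(1,\lambda(y-\delta)_+\right),\qquad f_1=\frac{\lambda}{\sqrt{1-\delta}}\min\left(\frac y{\sqrt\delta},\sqrt y,\sqrt{1-\delta}\right),\qquad f_2=\left(\frac{\beta\rho}2-\lambda\right)_+.$$

We have $\eta\le f_1\le\lambda$. For $\rho\ge\rho_1$, $\eta=1$ and $f_1=\lambda$. Where $\eta'\ne0$, the relation $y'=2\rho^{-3}$ gives $\eta'^2\rho^3=4(1-\delta)f_1f_1'$. Consequently:

$$f_1'|\nabla\rho|^2+\eta'\rho^2\,v\cdot\nabla\rho+(1-\delta)f_1\rho|v|^2\ge0\quad\text{a.e. in }D.\tag{17}$$

Next put $R=\pi+\sqrt6$ and:

$$\psi=e^{-\beta(r-R)_+},\qquad\psi_2=\min\left(\psi,\ \tfrac16(r-\pi)_+^2\right).$$

The radial derivatives of both weights jump downward at $r=R$. As distributions:

$$\Delta\psi\le\beta^2\psi\,1_{r>R},\qquad\Delta\psi_2\le1_{\pi<r<R}+\beta^2\psi\,1_{r>R}.\tag{18}$$

Add (14) with $\xi=\psi\eta$ to (13) with $\xi=\psi f_1+\psi_2f_2$, and discard the nonnegative term $\psi_2f_2'|\nabla\rho|^2$. Integrate the terms $f_1\nabla\rho\cdot\nabla\psi$ and $f_2\nabla\rho\cdot\nabla\psi_2$ by parts. The primitives of $f_1$ and $f_2$ vanishing at $1$ are nonnegative and at most $\lambda\rho$ and $\beta\rho^2/4$. Using (18), we obtain $\int_DI\le0$, where:

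$$\begin{aligned}I={}&\psi\left[f_1'|\nabla\rho|^2+\eta'\rho^2v\cdot\nabla\rho+\varepsilon\eta\rho^2\right]+(\psi f_1+\psi_2f_2)\,\rho\,(|v|^2-1)\\&-1_{\pi<r<R}\,\frac{\beta\rho^2}4-1_{r>R}\,\psi\left[\beta\eta\rho^2|v|+\beta^2\left(\lambda\rho+\frac{\beta\rho^2}4\right)\right].\end{aligned}$$

#### 3.3.2 Pointwise bounds

Where $\rho<\rho_1$, we have $f_2=0$. By (17) and $\eta\le f_1$:

$$I\ge\psi\left(\delta f_1\rho|v|^2-\beta f_1\rho^2|v|-C_\delta\right)\ge-C_\delta\psi.$$

Where $\rho\ge\rho_1$, we distinguish three regions. For $r<\pi$:

$$I\ge\varepsilon\rho^2-\lambda\rho\ge\beta\rho^2-C_\delta/\varepsilon.$$

For $\pi<r<R$:

$$I\ge\varepsilon\rho^2-\lambda\rho-\tfrac34\beta\rho^2\ge-C_\delta/\varepsilon.$$

For $r>R$, the term $\delta\varepsilon\rho^2$ dominates $\beta^2(\lambda\rho+\beta\rho^2/4)$. Put $P=f_1+f_2=\max(\lambda,\beta\rho/2)$. Minimizing over $|v|$ gives:

$$\frac I\psi\ge\beta\rho^2(1-|v|)+P\rho(|v|^2-1)\ge-\frac{\rho\,(2P-\beta\rho)^2}{4P}\ge-\frac{8\lambda^2}{27\beta}.$$

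For the last step, note that $\rho(2P-\beta\rho)^2$ vanishes when $\beta\rho\ge2\lambda$. Otherwise $P=\lambda$, and the maximum is at $\beta\rho=2\lambda/3$.

#### 3.3.3 Integration

Since $\int\psi=8\pi\beta^{-3}+O(\beta^{-2})$, these bounds and $\int_DI\le0$ imply:

$$\beta\int_{r<\pi}\rho^2\le\frac{64\pi\lambda^2}{27\beta^4}+C_\delta\,\varepsilon^{-3}.$$

Combining with (16):

$$\rho(0)^2\le\frac{32\lambda^2}{27\pi}\,\beta^{-5}+C_\delta\,\varepsilon^{-4}.$$

Letting $\varepsilon\to0$ and then $\delta\to0$ proves (10). ∎

## Appendix 4 Proof of the lower bound

Here $k^2=-1+i\varepsilon$ and $\varepsilon=1/q$. We build a potential $m$ for Lemma 7 from a cavity and a geometrical optics profile.

A *profile* is a pair of real functions $(\alpha,\Phi)$ of $X\in\mathbb R^3\setminus\{0\}$ with the following properties. The amplitude $\alpha$ is smooth and has bounded support. The phase $\Phi$ is smooth near this support, and $|\nabla\Phi|\le1$ on it. Finally, for some $v_0\in(0,1)$ and all small $|X|$:

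$$\Phi=v_0|X|,\qquad\alpha=\frac{e^{-|X|/(2v_0)}}{\sqrt{4\pi v_0}\,|X|}.\tag{19}$$

Its transport error and its value are:

$$\mathcal E=2\nabla\Phi\cdot\nabla\alpha+\alpha\Delta\Phi+\alpha,\qquad S=\int(1-|\nabla\Phi|^2)\,|\alpha|\;-\;|\operatorname{supp}\alpha|^{1/2}\,\|\mathcal E\|_2.$$

Near the origin, $\mathcal E=0$ and $\Delta\alpha=\alpha/(4v_0^2)$. Both $\mathcal E$ and $\Delta\alpha$ are therefore square integrable.

We prove in 4.1 that every profile satisfies:

$$\liminf_{\varepsilon\to0}\ \varepsilon^{5/2}\,\mathcal C\ge\frac S{2\sqrt2\,\pi},\tag{20}$$

and in 4.2 that:

$$\sup S\ge16\sqrt{\pi/27}.\tag{21}$$

Together these give Proposition 5.

### 4.1 The cavity

#### 4.1.1 Matching

Fix a profile, and let $y(r)=\sin r+\frac{i\varepsilon}2r\cos r$. On $[0,\pi]$:

$$-y''+k^2y=2i\varepsilon\sin r+O(\varepsilon^2r),$$

$$\operatorname{Im}(\bar yy')=-\frac\varepsilon2(r-\sin r\cos r),\qquad\operatorname{Re}(\bar yy')=\sin r\cos r+O(\varepsilon^2).$$

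Thus $\operatorname{Im}(y'/y)$ equals $-\pi\varepsilon/4$ at $\pi/2$ and $-2/(\pi\varepsilon)$ at $\pi$. For small $\varepsilon$, it equals $-v_0$ at some $r_0\in(\pi/2,\pi)$.

At this point $|y(r_0)|^2=\varepsilon(r_0-\sin r_0\cos r_0)/(2v_0)$. It follows that, as $\varepsilon\to0$:

$$r_0\to\pi,\qquad\sin^2r_0\sim|y(r_0)|^2\sim\frac{\pi\varepsilon}{2v_0},\qquad\operatorname{Re}\frac{y'}y(r_0)\to-\infty.$$

With $r=|Z|$, define:

$$G_0(Z)=\begin{cases}y(r)/r,&r\le r_0,\\[2pt] \Gamma\,\varepsilon^{3/2}\,\alpha(\varepsilon Z)\,e^{-i\Phi(\varepsilon Z)/\varepsilon},&r>r_0,\end{cases}$$

where the constant $\Gamma$ makes $G_0$ continuous. By (19), $|\Gamma|\to\sqrt2\,\pi$. The derivative of $rG_0$ jumps at $r_0$ by $\gamma\,y(r_0)$, where:

$$\gamma=-iv_0-\frac\varepsilon{2v_0}-\frac{y'}y(r_0).$$

By the choice of $r_0$, $\gamma$ is real, and it is positive for small $\varepsilon$.

Let $m_0(Z)=1-|\nabla\Phi(\varepsilon Z)|^2$ where $r>r_0$ and $\alpha(\varepsilon Z)\ne0$, and let $m_0=0$ elsewhere. For $r>r_0$:

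$$(-\Delta+m_0+k^2)G_0=\Gamma\varepsilon^{3/2}\left[e^{-i\Phi/\varepsilon}\left(i\varepsilon\mathcal E-\varepsilon^2\Delta\alpha\right)\right](\varepsilon Z).$$

#### 4.1.2 The wall

We replace the jump by a thin positive barrier. For $\tau>0$, put $H=(1-|r-r_0|/\tau)_+$ and:

$$G=G_0+\frac{\gamma\,y(r_0)\,\tau H^3}{6r},\qquad m=m_0+\frac\gamma\tau H.$$

The added term cancels the jump of the derivative, so $G\in H^2(\mathbb R^3)$. The potential $m$ is bounded, nonnegative and compactly supported.

For fixed $\varepsilon$, the additional error in the equation is $\gamma\tau^{-1}H\,(G-y(r_0)/r)+O(\tau)$. It remains bounded as $\tau\to0$ and is supported in a shell of volume $O(\tau)$. Choosing $\tau\le\varepsilon$ small enough, we obtain:

$$(-\Delta+m+k^2)G=2i\varepsilon\,\frac{\sin r}r\,1_{r<r_0-\tau}+\mathcal R,\qquad\|\mathcal R\|_2\le\varepsilon\left(|\Gamma|\,\|\mathcal E\|_2+o(1)\right).\tag{22}$$

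#### 4.1.3 Amplitude at the centre

Let $f=\overline G/|G|$ where $r>r_0+\tau$ and $G\ne0$, and let $f=0$ elsewhere. Put $u=(-\Delta+m+k^2)^{-1}(mf)$. Since $-\Delta+m-1$ is self-adjoint, and $m\le1$ where $f\ne0$:

$$\|u\|_2\le\varepsilon^{-1}\|mf\|_2\le\varepsilon^{-5/2}\,|\operatorname{supp}\alpha|^{1/2}.$$

Multiply (22) by $u$ and integrate. After two integrations by parts, the left side is:

$$\int mfG=|\Gamma|\,\varepsilon^{-3/2}\left(\int(1-|\nabla\Phi|^2)|\alpha|+o(1)\right).$$

For $r<r_0-\tau$ we have $m=0$, so the spherical means of $u$ are $u(0)\phi_k(r)$. Since $\phi_k(r)\to\sin r/r$ uniformly on $[0,\pi]$, the right side is $2i\varepsilon(2\pi^2+o(1))\,u(0)+\int u\mathcal R$. The Cauchy–Schwarz inequality now gives:

$$\left(4\pi^2+o(1)\right)\varepsilon\,|u(0)|\ge\varepsilon^{-3/2}\left(\sqrt2\,\pi S-o(1)\right).$$

By Lemma 7, $|u(0)|\le\mathcal C$. This proves (20).

### 4.2 The channels

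#### 4.2.1 Speeds and widths

Use spherical coordinates $(t,\vartheta,\varphi)$ for $X$. Fix smooth speeds $v_1,\dots,v_n:[0,\infty)\to[1/3,v_0]$, all equal to $v_0<1$ on some interval $[0,t_0]$ with $t_0>0$. Define:

$$j_l(t)=\frac1n\exp\left(-\int_0^t\frac{dt'}{v_l(t')}\right),\qquad E_l=\frac{j_l(1-v_l^2)^2}{v_l},\qquad E=\sum_lE_l,$$

$$w_l=\frac{E_l}E,\qquad b_l=\sum_{l'<l}w_{l'},\qquad A_l=\left(\frac{j_l}{4\pi t^2w_lv_l}\right)^{1/2}.$$

The widths $w_l$ are positive and sum to one. The relation $j_l'=-j_l/v_l$ is equivalent to:

$$2v_lA_l'+\left(v_l'+\frac{2v_l}t+\frac{v_lw_l'}{w_l}+1\right)A_l=0.\tag{23}$$

For $t\le t_0$, we have $w_l=1/n$, and all the $A_l$ equal the amplitude in (19).

#### 4.2.2 Construction of the profile

Let $h=2\pi/N$. Up to a null set, space is the disjoint union of the open sheets:

$$\varphi=h\left(p+b_l(t)+s\,w_l(t)\right),\qquad t>0,\quad0<s<1,\quad0<\vartheta<\pi,$$

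indexed by $0\le p<N$ and $1\le l\le n$.

Choose three smooth cutoffs with values in $[0,1]$:

- $\chi_0(t)$ equals $1$ near $0$ and vanishes for $t\ge t_0/2$.
- For $L>t_0$, $\chi_L(t)$ equals $1$ on $[0,L]$ and vanishes for $t\ge L+1$, with $|\chi_L'|\le2$.
- $\zeta(s,\vartheta)$ has compact support in $(0,1)\times(0,\pi)$.

In each sheet, set:

$$\Phi=\int_0^tv_l+h^2t^2\sin^2\vartheta\;v_lw_l\left(b_l's+\frac{w_l's^2}2\right),\qquad\alpha=A_l\left[\chi_0+(1-\chi_0)\chi_L\,\zeta\right].$$

For $t\le t_0$, $\Phi=v_0t$ in every sheet. The part $A_l\chi_0$ of the amplitude is one radial function, and the remaining part is compactly supported inside the sheets. So $\alpha$ and $\Phi$ have the required smoothness and satisfy (19).

On functions of $(t,s,\vartheta)$, the radial derivative at fixed $\varphi$ acts as $\partial_t-w_l^{-1}(b_l'+sw_l')\partial_s$, which does not involve $h$. The azimuthal derivative acts as $(hw_l)^{-1}\partial_s$. In particular:

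$$\partial_\varphi\Phi=h\,t^2\sin^2\vartheta\;v_l(b_l'+sw_l').$$

It follows that, uniformly on the support of $\alpha$ as $N\to\infty$:

$$|\nabla\Phi|^2=v_l^2+O(h^2),\qquad\Delta\Phi=v_l'+\frac{2v_l}t+\frac{v_lw_l'}{w_l}+O(h^2),$$

$$\nabla\Phi\cdot\nabla t=v_l+O(h^2),\qquad\nabla\Phi\cdot\nabla\vartheta=O(h^2),\qquad\nabla\Phi\cdot\nabla s=O(h^2).$$

In the last formula, the radial contribution $-v_l(b_l'+sw_l')/w_l$ cancels the azimuthal one. All the errors vanish for $t\le t_0$. For large $N$ we have $|\nabla\Phi|\le1$ on the support, so $(\alpha,\Phi)$ is a profile. By (23):

$$\mathcal E=2v_lA_l\left[\chi_0'(1-\zeta)+\chi_L'\zeta\right]+O(h^2).$$

The volume element, summed over $p$, is $2\pi t^2w_l\sin\vartheta\,dt\,d\vartheta\,ds$. Let $N\to\infty$, and then let $\zeta$ increase to $1$. By dominated convergence:

$$\|\mathcal E\|_2^2\to4\sum_l\int v_lj_l\,\chi_L'^2\,dt\le16e^{-L},$$

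$$\int(1-|\nabla\Phi|^2)|\alpha|\to\sqrt{4\pi}\int t\,\chi_L\sum_l\sqrt{w_lE_l}\,dt=\sqrt{4\pi}\int t\,\chi_L\sqrt E\,dt.$$

Since $|\operatorname{supp}\alpha|=O(L^3)$, letting $L\to\infty$ yields:

$$\sup S\ge\sqrt{4\pi}\int_0^\infty t\sqrt{E(t)}\,dt.\tag{24}$$

#### 4.2.3 Choice of the speeds

For $n\ge2$, let $s_l$ be the quantile of order $(l-\tfrac12)/n$ of the probability density $\frac14(s^2+2s)e^{-s}$ on $(0,\infty)$. Take $v_0=1-1/n$ and $t_0=s_1$. Choose $v_l=v_0$ on $[0,s_l]$ and $v_l=1/3$ on $[s_l+1/n,\infty)$.

At $v=1/3$ we have $(1-v^2)^2/v=64/27$. Keeping only the channels that have reached this speed:

$$E(t)\ge\frac{64}{27}\cdot\frac1n\sum_{s_l\le t-1/n}e^{-s_l/v_0-3(t-s_l)}.$$

Therefore:

$$\liminf_{n\to\infty}E(t)\ge\frac{16}{27}\,e^{-3t}\int_0^t(s^2+2s)e^s\,ds=\frac{16}{27}\,t^2e^{-2t}.$$

By (24) and Fatou's lemma:

$$\sup S\ge\sqrt{4\pi}\cdot\frac4{\sqrt{27}}\int_0^\infty t^2e^{-t}\,dt=16\sqrt{\frac\pi{27}}.$$

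This is (21), and Proposition 5 is proved. ∎

## References

[1] P. Gosselin, A. Lotz, *Statistical Field Theory and Neural Structures Dynamics I: Action Functionals, Background States and External Perturbations*, arXiv:2311.18378.

[2] P. Gosselin, A. Lotz, *Statistical Field Theory and Neural Structures Dynamics II: Signals Propagation, Interferences, Bound States*, arXiv:2311.18412.

[3] P. Gosselin, A. Lotz, *Statistical Field Theory and Neural Structures Dynamics V: Synthesis and extensions*, arXiv:2510.24896.

[4] V. K. Jirsa, H. Haken, *Field theory of electromagnetic brain activity*, Phys. Rev. Lett. 77 (1996).

[5] S. Savel'ev, S. Gepshtein, *Interference of Neural Waves in Distributed Inhibition-stabilized Networks*, arXiv:1410.4237.

[6] C. M. Rappaport, F. R. Morgenthaler, *Optimal source distribution for hyperthermia at the center of a sphere of muscle tissue*, IEEE Trans. Microwave Theory Tech. 35 (1987).

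[7] J. Rauch, *Optimal Focusing for Monochromatic Scalar and Electromagnetic Waves*, arXiv:1008.3571.

[8] H. Shim, H. Chung, O. D. Miller, *Maximal Free-Space Concentration of Electromagnetic Waves*, arXiv:1905.10500.

[9] G. Kresin, V. Maz'ya, *On sharp Agmon-Miranda maximum principles*, arXiv:2009.01805.

[10] G. Carron, T. Coulhon, E. M. Ouhabaz, *Gaussian estimates and $L^p$-boundedness of Riesz means*, J. Evol. Equ. 2 (2002).

[11] J. de Dios Pont, A. Hsu, M. A. Taylor, *Sharp bounds on the failure of the hot spots conjecture*, arXiv:2508.16321.

[12] P. D. Lax, *A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations*, Comm. Pure Appl. Math. 9 (1956).

[13] B. Malgrange, *Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution*, Ann. Inst. Fourier 6 (1956).

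[14] J. Rauch, M. Taylor, *Potential and scattering theory on wildly perturbed domains*, J. Funct. Anal. 18 (1975).

[15] D. Cioranescu, F. Murat, *A strange term coming from nowhere*, in Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, 1997.

[16] G. Chiti, *A reverse Hölder inequality for the eigenfunctions of linear second order elliptic operators*, Z. Angew. Math. Phys. 33 (1982).
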